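# Support Vector Machines without Influence Functions at Semialgebraic Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far existence results for the Bouligand influence function (BIF) can be extended for support vector machines with the pinball or the $\underline\varepsilon$-insensitive loss. In finite dimensions, semialgebraic data guarantee existence. We show that this is false for standard Sobolev kernels. Firstly, let a radial kernel on $\mathbb R^d$, $d\ge2$, generate a Sobolev space of rational non-integer order $s>2$. For every $q<\infty$ there is a compactly supported semialgebraic density in $L^q$ at which the BIF fails to exist, for every regularization parameter and an open set of point contaminations. This is sharp, because the BIF always exists if $q=\infty$. Secondly, for the Matérn-$3/2$ kernel in the plane and any bounded range of regularization parameters, we construct a distribution on finitely many polynomial arcs at which the influence function does not even exist pointwise. For the Gaussian kernel the BIF exists at every distribution on finitely many polynomial arcs, provided no nonconstant arc lies at the level of a kink of the loss.

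**Keywords:** Bouligand influence function, chattering, Matérn kernel, semialgebraic distribution, support vector machines

## 1. Introduction

In non-parametric regression one predicts a real output $Y$ from an input $X\in\mathbb R^d$, where $(X,Y)$ has an unknown distribution P. All distributions below satisfy $\mathbb E|Y|<\infty$. A loss $L(y,t)=\psi(y-t)$ defines the risk $\mathcal R_{\rm P}(f):=\mathbb E_{\rm P}L(Y,f(X))$. Let $k$ be a bounded continuous kernel with reproducing kernel Hilbert space $\mathcal H$, norm $\|\cdot\|$, and feature map $\Phi(x):=k(\cdot,x)$. For $\lambda>0$, the support vector machine (SVM) is
$$f_{{\rm P},\lambda}:=\arg\min_{f\in\mathcal H}\ \mathcal R_{\rm P}(f)+\lambda\|f\|^2 .$$

Throughout, $L$ is either the pinball loss, $\psi(e)=\max\{\tau e,(\tau-1)e\}$ with $\tau\in(0,1)$, or the $\underline\varepsilon$-insensitive loss, $\psi(e)=(|e|-\underline\varepsilon)_+$ with $\underline\varepsilon>0$. The set $\mathfrak D$ of kinks of $\psi$ is $\{0\}$ or $\{\pm\underline\varepsilon\}$, respectively. We call the case $\tau=1/2$ the median loss.

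The effect of contaminating P by a distribution Q is measured by
$$\Delta_\varepsilon:=\frac{f_{(1-\varepsilon){\rm P}+\varepsilon{\rm Q},\lambda}-f_{{\rm P},\lambda}}{\varepsilon}.\tag{1}$$
The *Bouligand influence function* of Christmann and Van Messem (2008) is the limit of (1) in $\mathcal H$ as $\varepsilon\downarrow0$. For a Dirac distribution Q it is the influence function of Hampel (1974). The quotients (1) are always bounded, so only their convergence is at issue.

For smooth losses, convergence was proved by Christmann and Steinwart (2007). Christmann and Van Messem (2008, Cor. 5) treated the two losses above, assuming that intervals of length $a$ near $f_{{\rm P},\lambda}(x)$ have conditional probability at most $ca^{1+\xi}$ with $\xi>0$; see also Christmann and Hable (2010, Thm. 6). Subdividing such an interval shows that it must have probability zero, so weaker assumptions are needed. Christmann and Van Messem asked whether assumptions on the distributions can be dropped altogether. Their counterexample, a pair of Dirac distributions, defeats their method of proof, but the BIF exists in that example by Theorem 4 below.

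Some assumption is necessary, since even an ordinary quantile may have no influence function if the density oscillates infinitely often near it. The classical examples of metric projections without directional derivatives likewise have infinitely many pieces built into the data (Kruskal, 1969; Shapiro, 1994; Akmal et al., 2015).

The usual way to exclude such examples is to assume that the data are *semialgebraic*, that is, described by finitely many polynomial equations and inequalities (Bolte et al., 2009). This works for SVMs if $\mathcal H$ is a finite-dimensional space of semialgebraic functions and Q is a Dirac distribution. The risk is then definable in an o-minimal structure (Comte et al., 2000), so (1) is a bounded definable curve and converges (van den Dries, 1998).

In infinite dimensions, directional differentiability of proximal maps is equivalent to Mosco convergence of second-order difference quotients (Do, 1992; Borwein and Noll, 1994; Christof and Wachsmuth, 2020). To our knowledge it was not known whether this criterion can fail for an SVM with a standard kernel and semialgebraic data.

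We show that it can fail in two ways. The quotients (1) can concentrate part of their norm at ever smaller scales, as correctors do in homogenization (Cioranescu and Murat, 1997). The SVM can also generate infinitely many oscillations itself, like the chattering solutions of Fuller-type variational problems (Berkovitz and Pollard, 1967; Zelikin and Borisov, 1994). Both phenomena are classical. Our contribution is to construct semialgebraic distributions at which they destroy the influence function.

Section 2 states the results, Section 3 applies them to common kernels, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Main Results

We use two classes of semialgebraic distributions.

**Definition 1** *A **tame density** is a compactly supported Lebesgue probability density on $\mathbb R^d\times\mathbb R$ with semialgebraic graph. An **arc distribution** is a finite mixture of laws of $(x(U),y(U))$, where $x$ and $y$ are polynomial maps and $U$ has a polynomial density on $[0,1]$. It is **regular** if no component has both $x$ nonconstant and $y\equiv a$ for some $a\in\mathfrak D$.*

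Every empirical distribution is a regular arc distribution. Our first result concerns concentration. We write $x_2$ for the second coordinate of $x$.

**Theorem 2** *Let $d\ge2$ and $k(x,x')=K(|x-x'|)$. Assume that $\mathcal H=H^s(\mathbb R^d)$ with equivalent norms, where $s>2$ is not an integer. For each of our losses and each $q\in[1,\infty)$ there is a distribution* P *with a compactly supported density in $L^q$, tame if $s$ is rational, such that the following holds for every $\lambda>0$.*

*We have $f_{{\rm P},\lambda}=0$. If ${\rm Q}=\delta_{(x,y)}$ with $x_2\ne0$, $K'(|x|)\neq0$ and $L(y,0)>0$, then $\Delta_{\varepsilon_i}$ converges in $\mathcal H$ for no sequence $\varepsilon_i\downarrow0$. In particular, the BIF does not exist.*

The proof depends on the norm topology, so one might hope to save the influence function by taking pointwise limits. The second result rules this out.

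**Theorem 3** *Let $d=2$ and $k(x,x')=(1+|x-x'|)e^{-|x-x'|}$. For each of our losses and each $\lambda_0>0$ there is a regular arc distribution* P *such that the following holds for every $\lambda\in(0,\lambda_0]$.*

*If ${\rm Q}=\delta_{(x,y)}$ with $x_2\neq0$ and $L(y,f_{{\rm P},\lambda}(x))>0$, then for every $t\in\mathbb R$ and $u\ne0$ the difference $\Delta_\varepsilon(t,u)-\Delta_\varepsilon(t,-u)$ has no limit as $\varepsilon\downarrow0$.*

The third result shows that Theorem 2 cannot be extended to $q=\infty$, and that Theorem 3 cannot be extended to the Gaussian kernel.

**Theorem 4** *The BIF exists for every $\lambda>0$ and every* Q *in each of the following cases.*

1. *The kernel is bounded and continuous, and* P *has a bounded tame density $p$.*
2. *The kernel is a Gaussian RBF kernel, and* P *is a regular arc distribution.*

**Remark 5** *In case 1, put $f:=f_{{\rm P},\lambda}$ and let $p_\pm(x):=\sum_{a\in\mathfrak D}p(x,(f(x)+a)\pm)$ be the sums of one-sided limits in $y$. We show that the BIF is the minimizer of*
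$$\lambda\|h\|^2+\tfrac12\int\big(p_+h_+^2+p_-h_-^2\big)\,dx+\mathcal R_{\rm Q}'(f;h)+2\lambda\langle f,h\rangle ,$$
*where $h_\pm$ are the positive and negative parts of $h$ and the prime denotes the directional derivative. For $p_+=p_-$ the integral is the familiar density term of quantile regression (Koenker, 2005).*

## 3. Examples

The Matérn kernel of order $\nu>0$ on $\mathbb R^d$ generates $H^{\nu+d/2}(\mathbb R^d)$ and has $K'<0$ on $(0,\infty)$. The Wendland kernel with $K(r)=(1-r)_+^4(4r+1)$ generates $H^{5/2}(\mathbb R^2)$ (Wendland, 2005, Ch. 10). Theorems 2 and 4 therefore give an exact integrability threshold.

**Corollary 6** *Let $k$ be this Wendland kernel on $\mathbb R^2$, or a Matérn kernel of rational order $\nu$ on $\mathbb R^d$, where $d\ge2$ and $\nu+d/2\in(2,\infty)\setminus\mathbb N$. Let $\lambda>0$ and $1\le q\le\infty$. The BIF exists in all directions at all tame densities in $L^q$ if and only if $q=\infty$.*

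Every rational order is covered in some dimension $d\le4$: take $d=3$ if $\nu\in\mathbb N$ and $d=4$ otherwise. This includes the Laplace kernel, for which $\nu=1/2$. In the Wendland case the loss, the kernel and the density are all semialgebraic.

The simplest form of our construction lives on a cusp.

**Corollary 7** *Let $U$ be uniform on $[0,1]$, let $S$ be an independent fair sign, and let* P *be the law of*
$$X=(U^2,U^3),\qquad Y=S\,U^7 .$$
*Take the median loss, any $\lambda>0$, and ${\rm Q}=\delta_{(x,y)}$ with $x_2\ne0$ and $y\ne0$. The BIF exists for the Gaussian kernel and does not exist for the Matérn-$3/2$ kernel.*

For the median loss and small $\lambda_0$, the distribution of Theorem 3 is the equal mixture of the laws of
$$\big((2,0),\,1\big),\qquad \big((T,0),\,ST^4\big),\qquad \big((V^3,V^4),\,SMV^{12}\big).\tag{2}$$
Here $T$ is uniform on $[-1,1]$, $V$ has density $4v^3$ on $[0,1]$, $S$ is an independent fair sign, and $M$ is a large constant.

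The first component pulls the SVM away from zero. The second squeezes it towards the region between $\pm t^4$, where it swings from one boundary to the other infinitely often. The third does not affect the SVM, but transmits these swings to the quotients (1).

## 4. Discussion

For the kernels treated here, existence of the BIF cannot be secured by assuming that P has a finite algebraic description. In Theorem 2 it cannot be secured by any finite integrability exponent or by the choice of $\lambda$ either. The bias of these SVMs is still $O(\varepsilon)$, but it has no first-order expansion.

In our examples the noise degenerates near a lower-dimensional set of inputs, and we do not claim that they are typical. We leave open the cases $d=1$ and $s\le2$, and the case of the Gaussian kernel at unbounded tame densities.

## Appendix A. Proofs

### A.1 Proofs for the Results in Section 2

Write $f:=f_{{\rm P},\lambda}$ and $e_a:=Y-f(X)-a$ for $a\in\mathfrak D$. Let $\operatorname{sgn}0:=0$, and let $C$ denote constants that may change from line to line. Define
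$$\Psi_\varepsilon(h):=\varepsilon^{-2}\big(\mathcal R_{\rm P}(f+\varepsilon h)-\mathcal R_{\rm P}(f)+2\lambda\varepsilon\langle f,h\rangle\big).$$
The slope of $\psi$ jumps by one at each kink. The elementary identity used by Knight (1998) thus gives
$$\Psi_\varepsilon(h)=\frac{\omega(h)}\varepsilon+\frac1{\varepsilon^2}\sum_{a\in\mathfrak D}\mathbb E_{\rm P}\big(\varepsilon\operatorname{sgn}(e_a)h(X)-|e_a|\big)_+ ,\tag{3}$$
where $\omega(h):=\mathcal R'_{\rm P}(f;h)+2\lambda\langle f,h\rangle\ge0$ by optimality of $f$. So $\Psi_\varepsilon$ is convex and nonnegative, with $\Psi_\varepsilon(0)=0$.

Put $\ell(h):=\mathcal R'_{\rm Q}(f;h)+2\lambda\langle f,h\rangle$, which is convex and Lipschitz. Let $h_\varepsilon$ minimize
$$F_\varepsilon(h):=\lambda\|h\|^2+\Psi_\varepsilon(h)+\ell(h).$$

**Lemma 8** *The quantities $\|h_\varepsilon\|$ and $\Psi_\varepsilon(h_\varepsilon)$ are bounded, and $\|\Delta_\varepsilon-h_\varepsilon\|\to0$.*

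**Proof.** Substitute $f+\varepsilon h$ into the contaminated objective. This shows that $\Delta_\varepsilon$ minimizes $\tilde F_\varepsilon:=F_\varepsilon-\varepsilon\Psi_\varepsilon+E_\varepsilon$, where, by the identity behind (3),
$$0\le E_\varepsilon(h)\le\|h\|_\infty\sum_a{\rm Q}\big(0<|e_a|\le\varepsilon\|h\|_\infty\big).$$
Comparison with $h=0$ bounds the norms of both minimizers and their values of $\Psi_\varepsilon$ for $\varepsilon\le1/2$. Strong convexity then gives
$$2\lambda\|\Delta_\varepsilon-h_\varepsilon\|^2\le(\tilde F_\varepsilon-F_\varepsilon)(h_\varepsilon)-(\tilde F_\varepsilon-F_\varepsilon)(\Delta_\varepsilon)\to0.\qquad\blacksquare$$

If ${\rm Q}=\delta_{(x,y)}$ and $L(y,f(x))>0$, then
$$\ell=-\langle v,\cdot\rangle,\qquad v=\psi'(y-f(x))\Phi(x)-2\lambda f,\qquad\psi'(y-f(x))\ne0.\tag{4}$$
For any $v\in\mathcal H$ we write $h^v_\varepsilon$ for the minimizer obtained with $\ell=-\langle v,\cdot\rangle$. The bounds of Lemma 8 apply to it, and $f+\varepsilon h_\varepsilon^v$ minimizes $\mathcal R_{\rm P}+\lambda\|\cdot\|^2-\varepsilon\langle v,\cdot\rangle$.

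#### A.1.1 Reduction to the median loss

Let $(X,Y)\sim{\rm P}^\circ$ have compact support. Denote its risk for the median loss by $\mathcal R^\circ$, and mark the associated objects by $\circ$. Suppose that the SVMs $f^\circ_\lambda$ are uniformly bounded for $\lambda<\lambda^\circ\le\infty$.

Given $\psi$, put $a:=\max\mathfrak D$ and let $\bar m$ be the mean of the two slopes at $a$. Choose one of the two outer slopes $m'$ of $\psi$ and $\pi\in(0,1]$ such that $\pi\bar m+(1-\pi)m'=0$. Let $Y'$ be independent of $X$, either constant or uniform on an interval, and such that $\psi$ has slope $m'$ within distance one of its range. For $c>0$ define
$${\rm P}:=\pi\,{\rm law}(X,a+cY)+(1-\pi)\,{\rm law}(X,Y').\tag{5}$$

Near $e=0$ we have $\psi(a+e)=\bar me+|e|/2$. For all sufficiently small $c$ the linear terms therefore cancel, and
$$\mathcal R_{\rm P}(c\varphi)={\rm const}+\pi c\,\mathcal R^\circ(\varphi)\qquad\text{if }\|\varphi\|_\infty\le1+\sup_{\lambda<\lambda^\circ}\|f^\circ_\lambda\|_\infty .$$
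Local minimizers of convex functions are global. Hence, if $\lambda':=c\lambda/\pi<\lambda^\circ$, then
$$f_{{\rm P},\lambda}=cf^\circ_{\lambda'}\qquad\text{and}\qquad h^v_\varepsilon=c\,h_\varepsilon^{\circ,v/\pi}\quad\text{for small }\varepsilon,$$
where the last minimizer is formed with $\lambda'$. A small $c$ covers any prescribed range $(0,\lambda_0]$, and all $\lambda$ are covered if $\lambda^\circ=\infty$. So it suffices to prove the divergence statements for the median loss and general $v$.

#### A.1.2 Proof of Theorem 2

Write points of $\mathbb R^d$ as $(t,u,z)$ with $z\in\mathbb R^{d-2}$, and put $B:=[0,1]^{d-2}$. If $d=2$, omit $z$ and all integrals over it. Let
$$\kappa:=s-1>1,\qquad n:=\lfloor\kappa\rfloor,\qquad\gamma>2\kappa,\qquad\beta:=\gamma-2\kappa .$$
Take independent random elements as follows: $T$ has density $\beta t^{\beta-1}$ on $(0,1)$, $Z$ is uniform on $B$, $S$ is a fair sign, and $A=(A_1,A_2)$ has any law on $[0,1]^2$. Set
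$$X=\big(T,\;T^\kappa(1+A_1T),\;Z\big),\qquad Y=S(1+A_2)T^\gamma.\tag{6}$$

If $A$ is uniform, $(X,Y)$ has density $\frac\beta2t^{-3\kappa-2}$ on
$$\{0<t<1,\ \ t^\kappa<u<t^\kappa+t^{\kappa+1},\ \ z\in B,\ \ t^\gamma<|y|<2t^\gamma\}.$$
Choose an integer $\gamma>(3\kappa+2)q$. Then this density is in $L^q$ and the density of $X$ is bounded. Both are semialgebraic for rational $s$. The mixture (5) with uniform $Y'$ therefore has a density of the required kind.

For the median loss, averaging over $S$ gives $\mathcal R_{\rm P}(h)={\rm const}+\frac12\mathbb E(|h(X)|-|Y|)_+$. Hence $f=0$ for all $\lambda$. We prove the following.

*Claim. If $h^v_{\varepsilon_i}$ converges in norm for some $\varepsilon_i\downarrow0$, then $\partial_uv(0,0,z)=0$ for almost all $z\in B$.*

The claim implies the theorem by Lemma 8, (4) and A.1.1. Indeed, $K$ is $C^1$ on $(0,\infty)$, being the profile of a radial $H^s$ function. So $\partial_u\Phi(x)(0,0,z)$ is continuous in $z$, and at $z=0$ it equals $-K'(|x|)x_2/|x|\neq0$.

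*Step 1: rescaling.* The slices $h_z:=h(\cdot,\cdot,z)$ satisfy $\int\|h_z\|^2_{H^s(\mathbb R^2)}dz\le C\|h\|^2$ by Plancherel's theorem. Since $\kappa\notin\mathbb N$, the space $H^s(\mathbb R^2)$ embeds into the Hölder space $C^{n,\kappa-n}$.

For $\varphi\in H^s(\mathbb R^2)$ put $a_j(\varphi):=\partial_t^j\varphi(0)/j!$ and $\theta(\varphi):=\partial_u\varphi(0)$. Taylor's formula gives, for $0<t\le1$,
$$\varphi\big(t,t^\kappa(1+A_1t)\big)=\sum_{j\le n}a_j(\varphi)t^j+t^\kappa\big(\theta(\varphi)+\rho_t(\varphi)\big),\qquad|\rho_t(\varphi)|\le C\|\varphi\|_{H^s}.\tag{7}$$
The remainder $\rho_t$ is linear in $\varphi$ and tends to zero as $t\downarrow0$, uniformly in $A_1$. This is clear for $\varphi\in C_c^\infty$ and follows in general by density.

Put $r:=\varepsilon^{1/(\gamma-\kappa)}$, so that $r^{\gamma+\beta}=\varepsilon^2$. Let $G_r\varphi(\sigma)$ be $r^{-\kappa}$ times the left side of (7) at $t=r\sigma$. Then $\Psi_\varepsilon(h)=\int_B\Lambda_r(h_z)\,dz$, where
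$$\Lambda_r(\varphi):=\frac\beta2\,\mathbb E_A\int_0^{1/r}\big(|G_r\varphi(\sigma)|-(1+A_2)\sigma^\gamma\big)_+\sigma^{\beta-1}d\sigma .$$
We also note that, for $m\ge0$,
$$\int_0^\infty(m\sigma^\kappa-\sigma^\gamma)_+\sigma^{\beta-1}d\sigma=\frac{m^2}{2(\gamma-\kappa)}.\tag{8}$$
Let $\mathcal H_0$ be the subspace of all $h$ with $a_0(h_z)=\dots=a_n(h_z)=0$ for almost all $z\in B$.

*Step 2: norm convergent sequences.* Let $h_i\to h$ in norm and $\varepsilon_i\downarrow0$. We show two facts.

(a) If $\Psi_{\varepsilon_i}(h_i)$ is bounded, then $h\in\mathcal H_0$.

(b) If $\Psi_{\varepsilon_i}(h_i)\to0$, then $\theta(h_z)=0$ for almost all $z\in B$.

Along a subsequence, $(h_i)_z\to h_z$ in $H^s(\mathbb R^2)$ for almost all $z$. By Fatou's lemma, $\liminf_i\Lambda_{r_i}((h_i)_z)$ is finite in case (a), and zero in case (b), for almost all $z\in B$. Fix such a $z$ and a subsequence attaining the lower limit. By (7),
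$$G_{r_i}(h_i)_z(\sigma)=p_i(\sigma)+\theta(h_z)\sigma^\kappa+o(1)$$
uniformly on $(0,1]$, where $p_i$ is the polynomial with coefficients $r_i^{j-\kappa}a_j((h_i)_z)$, $j\le n$.

The $p_i$ are bounded in $L^1((0,1),\sigma^{\beta-1}d\sigma)$, so their coefficients are bounded. Since $j<\kappa$, this proves (a). In case (b), a subsequential limit $p$ satisfies $|p(\sigma)+\theta(h_z)\sigma^\kappa|\le2\sigma^\gamma$ on $(0,1]$. Since $n<\kappa<\gamma$, letting $\sigma\downarrow0$ gives $p=0$ and $\theta(h_z)=0$.

*Step 3: weakly convergent sequences.* We show that for every $\varphi\in\mathcal H_0$ and $\delta>0$ there are $\varphi_\varepsilon\rightharpoonup\varphi$ with $\limsup_{\varepsilon\downarrow0}\Psi_\varepsilon(\varphi_\varepsilon)\le\delta$.

Take $\vartheta\in C_c^\infty(\mathbb R^{d-2})$, $\chi\in C_c^\infty((0,\infty))$ with values in $[0,1]$, and $\chi_1\in C^\infty_c(\mathbb R)$ equal to one near zero. Put $b(\sigma,w):=\sigma^\kappa\chi(\sigma)\chi_1(w)$, extended by zero for $\sigma\le0$, and
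$$\varphi_\varepsilon(t,u,z):=\varphi(t,u,z)-r^\kappa b(t/r,u/r)\,\vartheta(z).$$
Because $2\kappa+2=2s$, the subtracted term has $H^s$ norm at most $C\|b\|_{H^s}\|\vartheta\|_{H^s}$ for $r\le1$. It tends to zero in $L^2$, and hence weakly in $\mathcal H$.

On the support of P, with $t/r\in\operatorname{supp}\chi$, we have $u/r=O(r^{\kappa-1})\to0$. This is where $s>2$ is used. So for small $r$,
$$G_r(\varphi_\varepsilon)_z(\sigma)=\sigma^\kappa\big(\theta(\varphi_z)+\rho_{r\sigma}(\varphi_z)-\chi(\sigma)\vartheta(z)\big).$$
The bracket is bounded by $C\|\varphi_z\|_{H^s}+|\vartheta(z)|$, which is in $L^2(B)$. By (8) and dominated convergence,
$$\limsup_{\varepsilon\downarrow0}\Psi_\varepsilon(\varphi_\varepsilon)\le\frac\beta2\int_B\int_0^\infty\big(|\theta(\varphi_z)-\chi(\sigma)\vartheta(z)|\sigma^\kappa-\sigma^\gamma\big)_+\sigma^{\beta-1}d\sigma\,dz .$$
As $\chi\uparrow1$, the right side tends to $\frac\beta{4(\gamma-\kappa)}\int_B|\theta(\varphi_z)-\vartheta(z)|^2dz$. Choosing first $\vartheta$ and then $\chi$ makes it smaller than $\delta$.

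*Step 4: conclusion.* Suppose $h_i:=h^v_{\varepsilon_i}\to h$ in norm. By (a), $h\in\mathcal H_0$. Optimality of $h_i$ gives
$$0\le\Psi_{\varepsilon_i}(h_i)\le\Psi_{\varepsilon_i}(\varphi_{\varepsilon_i})+\langle2\lambda h_i-v,\ \varphi_{\varepsilon_i}-h_i\rangle .$$
In the inner product the first factor converges in norm and the second weakly. Letting $i\to\infty$ and then $\delta\downarrow0$, we obtain
$$0\le\limsup_i\Psi_{\varepsilon_i}(h_i)\le\langle2\lambda h-v,\varphi-h\rangle\qquad\text{for all }\varphi\in\mathcal H_0 .$$
The choice $\varphi=h$ and (b) give $\theta(h_z)=0$ almost everywhere on $B$. Varying $\varphi$ gives $2\lambda h-v\perp\mathcal H_0$.

Now $\mathcal H_0$ contains all functions that are odd in $u$, and reflection in $u$ is unitary because $k$ is radial. Hence $2\lambda h-v$ is even in $u$. So $\theta(v_z)=2\lambda\theta(h_z)=0$ for almost all $z\in B$, which is the claim. ∎

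#### A.1.3 Proof of Theorem 3

By A.1.1 it suffices to treat the distribution (2), the median loss, and all sufficiently small $\lambda$. The mixture (5) with constant $Y'$ is again a regular arc distribution.

We have $\mathcal H=H^{5/2}(\mathbb R^2)\subset C^{1,1/2}$. Up to a constant, the risk is $\mathcal R_1+\mathcal R_2$, where
$$\mathcal R_1(\varphi)=\tfrac16|1-\varphi(2,0)|+\tfrac1{12}\int_{-1}^1\big(|\varphi(t,0)|-t^4\big)_+dt,$$
$$\mathcal R_2(\varphi)=\tfrac29\int_0^1\big(|\varphi(t,t^{4/3})|-Mt^4\big)_+t^{1/3}dt .$$

For now let $f$ minimize $\mathcal R_1+\lambda\|\cdot\|^2$, and put $g:=f(\cdot,0)$. Step 3 will show that $f=f_{{\rm P},\lambda}$. Fix $\varphi_0\in C_c^\infty(\mathbb R^2)$ that equals one at $(2,0)$ and vanishes on $[-1,1]\times\{0\}$. Since $\mathcal R_1(\varphi_0)=0$, we have $\|f\|\le\|\varphi_0\|$. All constants in Steps 1 to 3 are independent of $\lambda$.

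The optimality condition is
$$2\lambda f=\alpha\Phi(2,0)-\tfrac1{12}\int_{-1}^1\zeta(t)\Phi(t,0)\,dt .\tag{9}$$
Here $-\alpha$ is a subgradient of $\frac16|1-\cdot|$ at $g(2)$, and $\zeta(t)$ is a subgradient of $(|\cdot|-t^4)_+$ at $g(t)$. Thus, on $[-1,1]$,
$$|\zeta|\le1,\qquad\zeta=0\text{ where }|g|<t^4,\qquad\zeta g\ge\max\{|\zeta|t^4,\ |g|-t^4\}.$$
Extend $\zeta$ by zero. By (9), $f$ is even in $u$. Since $(1-\partial^2)^2[(1+|t|)e^{-|t|}]=4\delta_0$, we obtain
$$(1-\partial^2)^2g=-\frac{\zeta}{6\lambda}\qquad\text{on }(-\infty,2).\tag{10}$$

*Step 1: decay at the origin.* For $0<r\le1$ let
$$N(r):=r^{-4}\sup_{|t|\le r}(|g|+r|g'|),\qquad I:=[-r/2,r/2].$$
Take a cutoff $0\le\chi\le1$ supported in $[-r,r]$, equal to one on $I$, with $|\chi^{(j)}|\le Cr^{-j}$ for $j=1,2$. Put $D_2:=\|\chi^2g''\|_{L^2}$, $D_1:=r^{-1}\|\chi g'\|_{L^2}$ and $D_0:=r^{5/2}N(r)$.

Test (10) with $\chi^4g$ and use $2\int g'(\chi^4g)'\ge-\int(\chi^4)''g^2$. This gives
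$$D_2^2+\frac1{6\lambda}\int\chi^4\zeta g\le C(D_2D_1+D_2D_0+D_0^2).$$
Integration by parts in $\int\chi^2g'^2$ gives $D_1^2\le C(D_2D_0+D_0^2)$. Young's inequality now yields the Caccioppoli estimate
$$\int_Ig''^2+\frac1\lambda\int_I\zeta g\le Cr^5N(r)^2.\tag{11}$$
In particular, $\int_I|g|\le r^5+C\lambda r^5N(r)^2$.

The embedding $H^2\subset C^1$ on an interval is compact. By Ehrling's lemma and scaling, for every $\eta>0$,
$$\sup_I(|g|+r|g'|)\le\eta r^{3/2}\|g''\|_{L^2(I)}+C_\eta r^{-1}\|g\|_{L^1(I)} .$$
Fixing a small $\eta$ gives
$$N(r/2)\le N(r)/4+C_1+C_1\lambda N(r)^2.$$
Also $N(1)\le C_2$, because $\|f\|\le\|\varphi_0\|$. Put $C_3:=\max\{C_2,2C_1\}$. If $\lambda\le1/(4C_1C_3)$, induction gives $N(2^{-j})\le C_3$ for all $j$. Therefore
$$|g(t)|\le C\min\{1,t^4\},\qquad|g'(t)|\le C|t|^3\qquad(t\in\mathbb R).\tag{12}$$

Applying (11) with $r=4\rho$ gives $\int_\rho^{2\rho}|\zeta|\le C\lambda\rho$. After decreasing the bound on $\lambda$, we thus have
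$$\int_\rho^{2\rho}|\zeta|\le\rho/4\qquad(0<\rho\le1/4).\tag{13}$$

*Step 2: chattering.* We show that
$$\liminf_{t\downarrow0}g(t)/t^4\le-1,\qquad\limsup_{t\downarrow0}g(t)/t^4\ge1.\tag{14}$$
By (10) and (12), $g$ is $C^3$ near zero, and it vanishes at zero together with three derivatives. Hence, for $0\le t\le2$,
$$g(t)=-\frac1{6\lambda}\int_0^t\Gamma(t-\sigma)\zeta(\sigma)\,d\sigma,\qquad\Gamma(t):=\tfrac12(t\cosh t-\sinh t)\ge0.\tag{15}$$

Suppose $g>-t^4$ on some interval $(0,t_0)$. Then $\zeta\ge0$ there, so $g\le0$ by (15). Thus $|g|<t^4$, which forces $\zeta=0$ and $g=0$ on $(0,t_0)$.

If $g=0$ on $[0,t_1]$ with $0<t_1<2$, then $|g|<t^4$ slightly beyond $t_1$. By (15), $g$ then vanishes on a longer interval. It follows that $g(2)=0$, so $\mathcal R_1(f)\ge1/6$. But a small positive multiple of $\varphi_0$ has objective value below $1/6$, a contradiction. The assumption $g<t^4$ on $(0,t_0)$ is excluded in the same way. This proves (14).

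*Step 3: leaving the axis.* We use a Poisson formula in the spirit of Caffarelli and Silvestre (2007). For $u>0$ put $R:=(\sigma^2+u^2)^{1/2}$ and $k_u(\sigma):=(1+R)e^{-R}$. Differentiation gives $(1-\partial_\sigma^2)k_u=(2+u^2/R)e^{-R}$, and then
$$p_u:=\tfrac14(1-\partial_\sigma^2)^2k_u=\frac{u^4(R^2+3R+3)e^{-R}}{4R^5},\qquad0\le p_u\le\frac{3u^4}{4R^5}.$$
Thus $k_u=p_u*k_0$, and (9) gives $f(\cdot,u)=p_u*g$. Moreover,
$$\int p_u=\tfrac14\int k_u=1+O(u),\qquad\int|\sigma|\,p_u(\sigma)\,d\sigma\le u/2.$$

Take $u=t^{4/3}$ with $0<t\le1$, and split the convolution at $|\sigma|=t$. By (12),
$$|f(t,t^{4/3})-g(t)|\le Ct^4u+Ct^3u+Cu^4\int_t^\infty\frac{\min\{1,\sigma^4\}}{\sigma^5}d\sigma\le Ct^{13/3}.\tag{16}$$
By (12) and (16) we can fix $M$, independently of $\lambda$, with two properties on $(0,1]$. First, $|g(t)|$ and $|f(t,t^{4/3})|$ are at most $Mt^4/2$. Second, both functions
$$w_\pm(t):=t^{-4/3}\big(Mt^4\mp g(t)\big)$$
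are strictly increasing. Then $\mathcal R_2(f)=0$. Since $\mathcal R_2\ge0$, we get $f=f_{{\rm P},\lambda}$.

*Step 4: the perturbation near the origin.* Fix $\lambda$ and $v\in\mathcal H$ with $\partial_uv(0)\ne0$. The vector in (4) qualifies, since $f$ is even in $u$ and $\partial_u\Phi(x)(0)=x_2e^{-|x|}$. Write $h_\varepsilon:=h_\varepsilon^v$, $\theta_\varepsilon:=\partial_uh_\varepsilon(0)$ and $\rho:=\varepsilon^{2/5}$.

By (13), the set $E:=\{t\in[\rho,2\rho]:|\zeta(t)|\le1/2\}$ has measure at least $\rho/2$ for small $\varepsilon$. On $E$ we have $|g|\le t^4$.

Inserting (9) writes $\varepsilon^2\Psi_\varepsilon(h)$ as a sum of three nonnegative terms. One of them is $\frac1{12}$ times the integral over $[-1,1]$ of
$$\big(|g+\varepsilon h(t,0)|-t^4\big)_+-\big(|g|-t^4\big)_+-\varepsilon\zeta h(t,0).$$
This integrand is nonnegative, and on $E$ it is at least $\varepsilon|h(t,0)|/2-2t^4$. Since $\Psi_\varepsilon(h_\varepsilon)$ is bounded,
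$$\int_E|h_\varepsilon(t,0)|\,dt\le C(\varepsilon+\rho^5/\varepsilon)\le C\rho^{5/2}.$$

Boundedness of $h_\varepsilon$ in $C^{1,1/2}$ gives $h_\varepsilon(t,0)=b_0+b_1t+O(|t|^{3/2})$, with a remainder uniform in $\varepsilon$. For affine functions, $|E|\ge\rho/2$ implies $|b_0|+\rho|b_1|\le C\rho^{-1}\int_E|b_0+b_1t|\,dt$. Hence $|b_0|+\rho|b_1|\le C\rho^{3/2}$, and $|h_\varepsilon(t,0)|\le Ct^{3/2}$ for $t\ge\rho$. It follows that
$$h_\varepsilon(t,t^{4/3})=t^{4/3}\big(\theta_\varepsilon+O(t^{1/6})\big)\qquad(\rho\le t\le1).\tag{17}$$

*Step 5: divergence.* The optimality condition for $f+\varepsilon h_\varepsilon$ contains a subgradient $\xi_\varepsilon(t)\in[-1,1]$ of $(|\cdot|-Mt^4)_+$ at $(f+\varepsilon h_\varepsilon)(t,t^{4/3})$. By (17) and the choice of $M$, it vanishes for $t>C\varepsilon^{3/8}$. Put
$$I_\varepsilon:=\frac1\varepsilon\int_0^1\xi_\varepsilon(t)\,t^{5/3}dt .$$
The same expression with $|\xi_\varepsilon|$ is bounded. The interval $(0,\rho)$ contributes only $O(\varepsilon^{1/15})$.

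Test the optimality condition with a function $\varphi\in\mathcal H$ that is odd in $u$. Such a function vanishes on the axis, is orthogonal to $f$, and satisfies $\varphi(t,t^{4/3})=t^{4/3}(\partial_u\varphi(0)+O(t^{1/2}))$. Therefore
$$2\lambda\langle h_\varepsilon,\varphi\rangle=\langle v,\varphi\rangle-\tfrac29\,\partial_u\varphi(0)\,I_\varepsilon+o(1).\tag{18}$$
For $\varphi=\Phi(t,u)-\Phi(t,-u)$ with $u\ne0$ we have $\partial_u\varphi(0)\ne0$. By Lemma 8, it remains to show that $I_\varepsilon$ has no limit.

Suppose $I_\varepsilon\to I_0$. The representer $\varphi^*$ of $h\mapsto\partial_uh(0)$ is odd in $u$. So (18) gives $\theta_\varepsilon\to\theta$, where
$$2\lambda\theta=\partial_uv(0)-\tfrac29\|\varphi^*\|^2I_0.$$
By (16) and (17), uniformly on every range $\rho\le t\le C\varepsilon^{3/8}$,
$$(f+\varepsilon h_\varepsilon)(t,t^{4/3})=g(t)+\varepsilon t^{4/3}(\theta+o(1)).\tag{19}$$

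If $\theta=0$, then $\xi_\varepsilon(t)\ne0$ requires $t^{8/3}=o(\varepsilon)$. This gives $I_0=0$ and hence $\partial_uv(0)=0$, which is false. So $\theta\neq0$.

Put $w:=w_{\operatorname{sgn}\theta}$ and $m(y):=\int_{\{w<y\}}t^{5/3}dt$, and fix $0<\delta<|\theta|$. For small $\varepsilon$ and $t\ge\rho$, (19) shows that $\xi_\varepsilon=\operatorname{sgn}\theta$ where $w<\varepsilon(|\theta|-\delta)$, and $\xi_\varepsilon=0$ where $w>\varepsilon(|\theta|+\delta)$. It also shows that $\xi_\varepsilon$ never has the opposite sign there. Thus
$$\frac{m(\varepsilon(|\theta|-\delta))}\varepsilon-o(1)\le|I_\varepsilon|\le\frac{m(\varepsilon(|\theta|+\delta))}\varepsilon+o(1).$$
Letting $\varepsilon\downarrow0$ and then $\delta\downarrow0$ shows that $m(y)/y\to|I_0/\theta|$ as $y\downarrow0$. But $w$ increases strictly from $w(0+)=0$, so
$$\frac{m(w(t))}{w(t)}=\frac{3/8}{M-\operatorname{sgn}(\theta)\,g(t)/t^4}.$$
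By (14), this has no limit as $t\downarrow0$, a contradiction. ∎

#### A.1.4 Proof of Theorem 4

In both cases we show that $\Psi_\varepsilon$ converges to some $\Psi_0:\mathcal H\to[0,\infty]$ in the sense of Mosco. This means that, along every $\varepsilon_i\downarrow0$:

- $h_i\rightharpoonup h$ implies $\liminf_i\Psi_{\varepsilon_i}(h_i)\ge\Psi_0(h)$;
- every $h$ has a recovery sequence, that is, $\varphi_i\to h$ in norm with $\Psi_{\varepsilon_i}(\varphi_i)\to\Psi_0(h)$.

This suffices by a standard argument. Comparison with recovery sequences shows that every weak cluster point of $h_\varepsilon$ is the unique minimizer $h$ of the strictly convex function $\lambda\|\cdot\|^2+\Psi_0+\ell$, and that the minimal values converge. For a recovery sequence of $h$ we then have
$$\lambda\|h_{\varepsilon_i}-\varphi_i\|^2\le F_{\varepsilon_i}(\varphi_i)-F_{\varepsilon_i}(h_{\varepsilon_i})\to0.$$
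Lemma 8 gives $\Delta_\varepsilon\to h$.

*Case 1.* Since ${\rm P}(e_a=0)=0$, the function $\omega$ is linear and nonnegative, hence zero. By (3),
$$\Psi_\varepsilon(h)=\sum_a\iint\big(\operatorname{sgn}(w)h(x)-|w|\big)_+\,p(x,f(x)+a+\varepsilon w)\,dw\,dx .$$
Bounded semialgebraic functions of one variable have one-sided limits. By dominated convergence, $\Psi_\varepsilon$ tends to $\frac12\int(p_+h_+^2+p_-h_-^2)\,dx$ uniformly on bounded subsets of $\mathcal H$. The limit is continuous and convex, so Mosco convergence follows. This also proves Remark 5.

*Case 2.* Functions in the Gaussian RKHS are real analytic and vanish at infinity. Each of their partial derivatives is bounded by a constant times their norm (Steinwart and Christmann, 2008, Ch. 4).

For each arc and each $a\in\mathfrak D$, the residual $e(\sigma):=y(\sigma)-f(x(\sigma))-a$ is analytic on $\mathbb R$. Suppose $e\equiv0$. If $x$ were nonconstant, letting $\sigma\to\infty$ would give $y\equiv a$, contrary to regularity. So the arc is a single point. Consequently, $\omega$ is a piecewise linear function of finitely many continuous linear functionals.

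All other residuals have finitely many zeros in $[0,1]$. At a zero $\sigma_0$ of order $m$, let $\mu(\sigma)=c_0(\sigma-\sigma_0)^m$ be the leading term of $e$. Let $j_h$ be the Taylor polynomial of $h\circ x$ of degree $m-1$ at $\sigma_0$.

Collect the coefficients of all $j_h$, and the functionals occurring in $\omega$, in a continuous linear map $J$ of finite rank. On its range define
$$W_\varepsilon(Jh):=\frac{\omega(h)}\varepsilon+\frac1{\varepsilon^2}\sum\int_0^1\big(\varepsilon\operatorname{sgn}(\mu)\,j_h-|\mu|\big)_+\varpi\,d\sigma .$$
The sum runs over all these zeros, and $\varpi$ is the polynomial weight of the corresponding arc.

The function $(\varepsilon,b)\mapsto W_\varepsilon(b)$ is semialgebraic. Indeed, the integral of the positive part of a polynomial of bounded degree is the maximum of its integrals over unions of boundedly many intervals, so the Tarski–Seidenberg theorem applies. Hence $\inf_{|b'-b|<\eta}W_\varepsilon(b')$ is semialgebraic in $\varepsilon$ and has a limit in $[0,\infty]$. This says that $W_\varepsilon$ epi-converges to
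$$W_0(b):=\sup_{\eta>0}\ \lim_{\varepsilon\downarrow0}\ \inf_{|b'-b|<\eta}W_\varepsilon(b').$$

Fix $\delta\in(0,1)$ and a ball in $\mathcal H$. For small $\varepsilon$, the integrands in (3) and in $W_{\varepsilon/(1\pm\delta)}$ vanish outside arbitrarily small neighborhoods of the zeros, uniformly on the ball. In these neighborhoods, $e=\mu(1+o(1))$ and $|h\circ x-j_h|\le C|\mu|$. Replacing $|\mu|$ by $c|\mu|$ turns $W_\varepsilon$ into $c^{-1}W_{\varepsilon/c}$. Thus, on the ball and for small $\varepsilon$,
$$\frac{W_{\varepsilon/(1+\delta)}(Jh)}{1+\delta}\le\Psi_\varepsilon(h)\le\frac{W_{\varepsilon/(1-\delta)}(Jh)}{1-\delta}.\tag{20}$$

Put $\Psi_0:=W_0\circ J$. Since $h_i\rightharpoonup h$ implies $Jh_i\to Jh$, the left inequality gives the first Mosco condition.

For the second, let $\delta_i\downarrow0$ so slowly that (20) holds for $(\varepsilon_i,\delta_i)$ on the ball of radius $\|h\|+1$, for all large $i$. Choose $b_i\to Jh$ with $W_{\varepsilon_i/(1-\delta_i)}(b_i)\to W_0(Jh)$. If $J^+$ is a linear right inverse of $J$ on its range, then $h+J^+(b_i-Jh)$ is a recovery sequence. ∎

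### A.2 Proofs for the Results in Section 3

**Proof of Corollary 6.** For $q=\infty$ apply case 1 of Theorem 4. For $q<\infty$ apply Theorem 2 with $s=5/2$ or $s=\nu+d/2$, respectively. ∎

**Proof of Corollary 7.** The distribution is a regular arc distribution, so case 2 of Theorem 4 covers the Gaussian kernel. It also equals (6) with $d=2$, $\kappa=3/2$, $\gamma=7/2$, $A=0$ and $T=U^2$. The claim in A.1.2 was proved for every law of $A$ and every $\gamma>2\kappa$, so it covers the Matérn kernel. ∎
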